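# A Cubic Law for the Capacity Required by Multi-Round Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

Adversarial training minimizes a surrogate loss, measured at the points that a given attack finds. Gao et al. [14] prove convergence for this loss, but their capacity lower bound, of order $nd$ for $n$ samples in dimension $d$, assumes a perfect attack. This paper asks how much capacity the surrogate loss itself requires when the attack evaluates the model in $r$ rounds of $q$ points each. For a constant perturbation radius and $q\ge\max\{n,\mathrm{poly}(d)\}$, we show that $\Theta(n\min\{d,\ r^3\log q\})$ trained bits are necessary and sufficient. The lower bound comes from one explicit attack that uses only predicted labels and works against every architecture. The upper bound is attained by a ReLU network with a frozen random first layer, even if the attack also sees scores and gradients. In particular, with polynomially many evaluations per round, about $d^{1/3}$ rounds are necessary and sufficient to force the full capacity of robust interpolation.

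## 1 Introduction

Adversarial training [20] replaces each training point by the output of an attack $\mathcal A$ and takes a gradient step on the resulting *surrogate loss*. Gao et al. [14] show that this makes the surrogate loss of a sufficiently wide network small, for any $\mathcal A$. To explain why large networks are needed, they also show that fitting whole balls around $n$ points requires VC-dimension $\Omega(nd)$, compared with about $n$ for ordinary interpolation.

These two results concern different losses. A network may have zero surrogate loss and be far from robust, because the attack misses its adversarial examples [2]. The capacity bound therefore says nothing about the objective that training minimizes. Attacks used in training run for a few sequential steps, and each extra step slows training down. This suggests a question:

*How much capacity does it take to interpolate $n$ samples against attacks that use $r$ sequential rounds?*

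We answer it up to constant factors, measuring capacity by the number of trained bits. Our results are as follows.

- We give an attack with $r$ rounds of $q$ label queries such that any model withstanding it on random data stores $\Omega(\min\{d,r^3\log q\})$ bits per sample (Theorems 4.1 and 4.2). No smoothness or architecture is assumed.
- We construct a ReLU network with $O(r^3\log(nqr))$ trained bits per sample that has zero surrogate loss against any $r$-round attack with probability $0.99$ (Theorem 5.1). This covers $r$-step projected gradient ascent with $q$ parallel restarts.
- The two bounds match (Corollary 6.1). The lower bound extends to real weights, and shows that the two-layer networks of [14] need width nearly linear in $n$ even against one polynomial-time attack (Corollary 6.2).
- Small surrogate loss need not transfer to slightly stronger attacks. A network can withstand every $r$-round attack and fail against an attack with $O(r)$ rounds (Corollary 6.3).

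## 2 Related Work

**Capacity and Robustness.** After [14], Bubeck and Sellke [6] showed that Lipschitz interpolation of noisy isoperimetric data needs about $nd$ polynomially bounded parameters. Egosi et al. [11] and Kim et al. [18] bound the width and size needed for robust memorization as functions of the radius. None of these results limits the attacker. Garg et al. [15] ask whether limiting the attacker can reduce model size, and construct cryptographic tasks where it does. Głuch and Urbanke [16] bound the query complexity of attacks through the entropy of the decision boundary. We know of no earlier bound on capacity in terms of attack rounds.

**Computational Concentration of Measure.** Etesami et al. [12] and Beigi et al. [3] give polynomial-time algorithms that move a random point into a large set, using membership queries. They fix the $d$ coordinates one after another. We take from [12] the idea of steering the conditional probability of landing in the set. Theorem 4.1 reaches the optimal order of the concentration exponent on the sphere in $\tilde O(d^{1/3})$ rounds.

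**Attacks on Sketches.** Ahmadian et al. [1] and Cohen and Stemmer [9] attack linear norm sketches with $k$ rows, the latter in $\tilde O(k)$ rounds at constant accuracy. A responder in that model may keep state, so it can switch to a fresh sketch in each round [4], and about $k$ rounds are needed to defeat all responders [1]. Our model is different. A trained classifier may compress its data nonlinearly, but it is one fixed function.

**Parallel Optimization and Sampling.** Our network adapts the staggered offsets with which Nemirovski [21] hides one direction per round. Our attack reuses Gaussian samples at nearby points by reweighting, as in [5, 8]. A matching cube-root rate is known for accelerated *convex* optimization with a ball oracle [7]. We have no convexity, and rely on the martingale property of the Föllmer drift [13, 19]. Querying along a forecast of a diffusion path appears in parallel sampling [17]. Momentum [10] and Gaussian smoothing [23] are both familiar in practical attacks.

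## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The unit sphere of $\mathbb R^d$ is $\mathcal S$, and $\mu$ is its uniform probability measure. Relative entropy is denoted by $\mathrm{KL}$. Logarithms are natural and all maps are Borel.

### 3.2 Attacks and the Surrogate Loss

The perturbation set is $\mathcal B_\delta(x)=\{x'\in\mathcal S:\|x'-x\|\le\delta\}$, where $d^{-1/2}\le\delta\le1/4$. A dataset consists of $n\ge2$ pairs $(x_i,y_i)\in\mathcal S\times\{\pm1\}$. It is *separated* if $\|x_i-x_j\|\ge1$ for all $i\ne j$. A model is a function $f:\mathbb R^d\to\mathbb R$.

**Definition 3.1 (Multi-Round Attack).** An *$(r,q)$-attack* is a randomized algorithm that receives $(x,y)$, queries $f$ in at most $r$ rounds, and returns a point of $\mathcal B_\delta(x)$. In each round it chooses at most $q$ points $z\in\mathcal S$ based on earlier answers. It then receives $f(z)$ and, when it exists, $\nabla f(z)$ for each of them. The attack is *label-only* if it uses only the signs of the values $f(z)$.

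This is a randomized perturbation function in the sense of [14] that accesses the network through forward and backward passes.

**Definition 3.2 (Surrogate Loss and Error).** Let $x_i'$ be the output of $\mathcal A$ on $(x_i,y_i)$. For a loss $\ell$, set
$$L_{\mathcal A}(f)=\frac1n\sum_{i=1}^n\ell(f(x_i'),y_i),\qquad \mathrm{Err}_{\mathcal A}(f)=\frac1n\sum_{i=1}^n\mathbf 1\{y_if(x_i')\le0\}.$$

### 3.3 Model Classes

The networks in [14] have randomly initialized layers that are never trained. We allow any such data-independent randomness and count only what is trained.

**Definition 3.3 ($B$-bit Learner).** A *$B$-bit learner* consists of a random initialization $\omega$, models $f_\omega(W,\cdot)$ indexed by $W\in\{0,1\}^B$, and a rule that selects $W$ from $\omega$ and the dataset. The initialization includes all of the learner's randomness. It is independent of the data and of the attack's randomness.

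**Definition 3.4 (Surrogate Interpolation Capacity).** $\mathrm{Cap}_\delta(n,d,r,q)$ is the least $B$ for which some $B$-bit learner has the following property. For every separated dataset and every $(r,q)$-attack $\mathcal A$, the selected model has $\mathrm{Err}_{\mathcal A}=0$ with probability at least $0.99$.

## 4 An Attack That Forces Cubic Capacity

Define
$$\Lambda=\delta^{4/r}\min\Big\{\delta^2d,\ \frac{r^3\log q}{\log^2(1/\delta)}\Big\}.$$
For constant $\delta$, this is $\Theta(\min\{d,r^3\log q\})$. In the next theorem, think of $h$ as the indicator of the wrong label and of $\nu$ as the law of a training point given the trained weights.

**Theorem 4.1 (Concentration of Measure in Few Rounds).** There are absolute constants $C_0,C_1$ such that the following holds for $r\ge1$ and $q\ge d^{C_0}$. There is a randomized algorithm, depending only on $(d,\delta,r,q)$, that receives $x\in\mathcal S$, evaluates an unknown $h:\mathcal S\to[0,1]$ in at most $r$ rounds of at most $q$ points, and returns $x'\in\mathcal B_\delta(x)$. For every $h$, and every law $\nu$ of $x$ with bounded density with respect to $\mu$,
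$$\mathbb E\,h(x')\ \ge\ \int h\,d\mu-\frac1{10}-C_1\frac{\mathrm{KL}(\nu\|\mu)}{\Lambda}.$$
The algorithm uses $O(rqd)$ real operations. If $\|h-\tilde h\|_\infty\le\varepsilon$, its runs on $h$ and $\tilde h$ with the same input and randomness agree with probability at least $1-q\varepsilon$.

**Theorem 4.2 (Capacity Forced by One Attack).** For $q\ge d^{C_0}$ there is a label-only $(r,q)$-attack $\mathcal A$ with the following property. Let $x_1,\dots,x_n$ be independent with law $\mu$, and fix labels with at least $\beta n$ samples in each class. The model $f$ selected by any $B$-bit learner satisfies
$$\mathbb E\,\mathrm{Err}_{\mathcal A}(f)\ \ge\ \beta-\frac1{10}-C_1\frac{B}{n\Lambda}.$$

**Remark.** The attack is fixed before the learner is chosen. The theorem therefore applies to adversarial training against this very attack, and to defenses designed to mask its gradients.

**Remark.** Let $h$ indicate a set of measure at least $1/2$, and let $E$ be the set of inputs from which the algorithm reaches it with probability below $1/4$. Applying Theorem 4.1 to $\nu=\mu(\cdot\mid E)$ gives $\mu(E)\le e^{-\Omega(\Lambda)}$. With $r=\tilde O((\delta^2d)^{1/3})$ this is $e^{-\Omega(\delta^2d)}$, the rate in Lévy's concentration inequality.

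### 4.1 Proof Sketch

Treat $\delta$ as a constant. The attack reveals the training point to itself gradually, along a Brownian bridge. It tracks the value of $h$ smoothed by the noise that remains. If the model knew nothing about the point, this value would be a martingale. If the model holds $b$ nats about the point, the path has an unknown drift of energy $2b$, which can push the value down.

The attack pushes back with $\lambda$ times the smoothed gradient, and accumulates this force into a momentum at rate $\kappa$. The model has information only about the endpoint of the bridge, so the drift is itself a martingale and the momentum can learn to cancel it. We show that the expected loss in value is $O(b/(\kappa\lambda))$, and that the force has energy $O(\lambda)$.

The attack knows the bridge in advance, so it can forecast its trajectory from its current momentum. One round of queries supplies all the gradients it needs within distance about $\sqrt{\log q}$ of the forecast. The energy bound shows that the trajectory leaves this tube about $\kappa+\sqrt{\lambda/\log q}$ times. Taking $\kappa\asymp r$ and $\lambda\asymp r^2\log q$ gives $\kappa\lambda\asymp r^3\log q$. Appendix A contains the complete argument.

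## 5 Networks of Cubic Capacity Withstand Multi-Round Attacks

We build a network with $r+1$ independent blocks, arranged so that each round exposes only one more block.

The frozen first layer consists of independent standard Gaussian matrices $A_1,\dots,A_{r+1}\in\mathbb R^{k\times d}$. The trained weights are the $n(r+1)k$ bits $\operatorname{sign}(A_lx_j)$. Each block gives the usual one-bit estimate [22] of $\langle x_j,z\rangle$,
$$s_{j,l}(z)=\frac{\sqrt{\pi/2}}{k}\,\langle\operatorname{sign}(A_lx_j),A_lz\rangle .$$
Let $\epsilon=1/(16(2r+1))$ and $e_{j,1}=s_{j,1}$. For $l\ge2$, let $e_{j,l}(z)$ be the point nearest to $e_{j,l-1}(z)$ in the interval
$$\big[s_{j,l}(z)-2(l-1)\epsilon,\ \ s_{j,l}(z)+2(l-1)\epsilon\big].$$
Let $\phi$ equal $0$ below $25/32$, equal $1$ above $29/32$, and interpolate linearly in between. Set
$$f_l(z)=\sum_{j=1}^ny_j\,\phi(e_{j,l}(z)).$$
Clipping to an interval and applying $\phi$ each take a constant number of ReLU units, so $f_{r+1}$ is a ReLU network of depth $O(r)$.

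**Theorem 5.1 (Surrogate Interpolation).** For suitable values of $k$, independent of the data, the following hold for every separated dataset.

(a) With $k=O(r^2\log(nqr))$, for every $(r,q)$-attack, with probability at least $0.99$ we have $f_{r+1}(x_i')=y_i$ for all $i$.

(b) With $k=O(\delta^2d+\log n)$, with probability at least $0.99$ the one-block network $f_1$ equals $y_i$ on all of $\mathcal B_\delta(x_i)$, for all $i$.

Part (a) gives $L_{\mathcal A}=0$ for any loss with $\ell(y,y)=0$. Part (b) is a routine random projection bound, included to cover large $r$. Both are proved in Appendix B.

## 6 Capacity Requirement of the Surrogate Loss

As in [14, Section 6], we now take $\delta$ to be a constant. Implied constants in this section may depend on it. The proofs are in Appendix C.

**Corollary 6.1 (The Cubic Law).** If $n\le e^{d/40}$ and $q\ge\max\{n,d^{C_0}\}$, then for every $r\ge1$,
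$$\mathrm{Cap}_\delta(n,d,r,q)=\Theta\big(n\min\{d,\ r^3\log q\}\big).$$

For real weights, consider a loss $\ell\ge0$ such that $\ell(t,y)\ge\ell_0>0$ whenever $yt\le1/2$. The hinge, logistic, square and Huber losses all qualify.

**Corollary 6.2 (Real Weights).** For $q\ge d^{C_0}$ there is an $(r,q)$-attack $\mathcal A$ with the following property. Suppose $W$ is trained within a ball of radius $R$ in $\mathbb R^P$, and $f_\omega(W,x)$ is $G$-Lipschitz in $W$ for all $\omega$ and $x\in\mathcal S$. If $\mathbb E L_{\mathcal A}\le\ell_0/10$ on the data of Theorem 4.2 with $\beta\ge1/3$, then
$$P\log(2+qGR)=\Omega\big(n\min\{d,\ r^3\log q\}\big).$$

The two-layer network of [14], with width $m$ and a Lipschitz activation, has $P=md$ and $G=O(1)$. Taking $q=\lceil d^{C_0}\rceil$ and $r=\lceil d^{1/3}\rceil$ gives $m=\Omega(n/\log(2+dR))$. Thus the conclusion of [14, Corollary 5.1] requires this width already for one polynomial-time attack.

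Gao et al. also ask whether low surrogate loss can be ensured for more attacks than the one used in training. Low loss against a whole family of attacks does not ensure this by itself.

**Corollary 6.3 (A Hierarchy of Attacks).** There is an integer $C=C(\delta)$ with the following property. Assume the conditions of Corollary 6.1 and $(Cr)^3\log q\le d$, and take the data of Theorem 4.2 with $\beta=1/2$. For each $(r,q)$-attack, the network of Theorem 5.1(a) has zero surrogate error with probability at least $0.95$. Under one label-only $(Cr,q)$-attack, its expected surrogate error is at least $0.39$.

## 7 Discussion of Limitations and Open Directions

*Bits and VC-dimension.* For each initialization, a $B$-bit class has VC-dimension at most $B$, so our upper bound also holds for the measure used in [14]. Our lower bound covers bits and bounded real weights. We do not prove it for VC-dimension.

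*Small batches and small radii.* The exponent $C_0$ is large and has not been optimized. The upper bound holds for every $q$, but we do not claim that it is tight for small $q$. When $\delta$ varies, with $r\ge\log(1/\delta)$ and $\delta^2d\ge\log n$, our bounds differ by a factor $O(\log^2(1/\delta))$.

*Access to the weights.* Theorem 5.1(a) does not cover attacks that read the frozen layer directly. It should be understood as a limitation of few-round evaluation, since Corollary 6.3 shows that the network is not robust.

*What training finds.* We set the weights of this network by hand. It would be interesting to know whether adversarial training produces similar nested structure when the width is too small for true robustness.

## Appendix A. Proof of the Lower Bound in Section 4

### A.1 The Algorithm

**Parameters.** Set
$$\rho=\frac\delta{200},\qquad T=1-\rho^2,\qquad \Gamma=\log\frac1{\rho^2},\qquad K^2=\frac{\log q}8,\qquad N=\lfloor\sqrt q\rfloor,$$
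$$\kappa=\frac r{2\Gamma},\qquad \theta=e^{-1/\kappa}=\rho^{4/r},\qquad \Lambda_0=10^{-5}\,\theta\min\Big\{\rho^2d,\frac{r^3K^2}{\Gamma^2}\Big\},\qquad \lambda=\frac{\Lambda_0}\kappa .$$
Then $\Lambda_0\ge c\Lambda$ for an absolute constant $c>0$. Since $\theta\le\min\{1,\kappa\}$,
$$\max\{\lambda,\Lambda_0\}\le10^{-5}\rho^2d,\qquad \lambda\Gamma\le2\cdot10^{-5}\,\theta r^2K^2.\tag{1}$$
Write $\sigma_t=\sqrt{1-t}$ and $t_j=jT/N$. Extend $h$ to $\mathbb R^d$ by $h(z)=h(z/\|z\|)$ and $h(0)=0$.

**Randomness.** The algorithm draws the following independently:

- a number $\chi$ distributed as the length of a standard Gaussian vector in $\mathbb R^d$;
- a standard $d$-dimensional Brownian bridge $(\xi_t)_{0\le t\le1}$, which it needs only at the times $t_j$;
- standard Gaussian vectors $g_{j,k}$ and uniform numbers $U_{j,k}\in[0,1)$, for $0\le j<N$ and $k\in[N]$;
- one more standard Gaussian vector $g^*$.

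Put $X_t=t\chi x+\xi_t$, so that $X_1=\chi x$.

**Dynamics.** The algorithm chooses a force $a_t$ that is constant on each interval $[t_j,t_{j+1})$. The force determines the momentum, displacement and position:
$$p_t=\kappa\int_0^t\frac{a_\tau}{1-\tau}\,d\tau,\qquad u_t=\int_0^t(a_\tau+p_\tau)\,d\tau,\qquad Z_t=X_t+u_t .$$
For $j=0,\dots,N-1$, with $t=t_j$, it performs two steps.

1. If $j=0$, or if the current forecast $\hat Z$ satisfies $\|Z_t-\hat Z_t\|>K\sigma_t$, open a new round. Replace the forecast by
$$\hat Z_\tau=X_\tau+u_t+(\tau-t)p_t\qquad(\tau\ge t),$$
and evaluate $h$ at $\hat Z_{t_i}+\sigma_{t_i}g_{i,k}$ for all $j\le i<N$ and $k\in[N]$.

2. Let $w=(Z_t-\hat Z_t)/\sigma_t$, so that $\|w\|\le K$. From the answers of the current round, compute
$$G_j=\frac1{N\sigma_t}\sum_{k=1}^N\mathbf 1\{U_{j,k}<h(\hat Z_t+\sigma_tg_{j,k})\}\,(g_{j,k}-w)\,e^{\langle w,g_{j,k}\rangle-\|w\|^2/2}.$$
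On $[t_j,t_{j+1})$, let $a$ be $\lambda$ times the projection of $G_j$ onto the ball of radius $1/\rho$ about the origin.

**Output.** Let $Y=Z_T+\rho g^*$ and return $Y/\|Y\|$. If more than $r$ rounds would be needed, or if this point is outside $\mathcal B_\delta(x)$, abort and return $x$.

Each round has at most $N^2\le q$ queries, and the total work is $O(rqd)$. We analyze the process without aborts and bound the abort probability at the end.

Although the queries look ahead along $X$, step $j$ uses only answers with index $j$. By induction, $Z_{t_j}$ and the point $\hat Z_{t_j}$ used in step 2 are functions of $X_{t_0},\dots,X_{t_j}$ and of the samples with indices below $j$. In particular, $a_t$ is adapted to the filtration $\mathcal F_t$ generated by $(X_\tau)_{\tau\le t}$ and all the $g_{j,k}$ and $U_{j,k}$.

### A.2 Analysis

Let $b=\mathrm{KL}(\nu\|\mu)$. The law of $X_1$ has bounded density and relative entropy $b$ with respect to $\mathcal N(0,I_d)$. We use the following standard facts.

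**Lemma A.1 (Föllmer Drift [13, 19]).** Let $X_1$ have bounded density and relative entropy $b$ with respect to $\mathcal N(0,I_d)$. Let $X_t=tX_1+\xi_t$ for an independent standard Brownian bridge $\xi$, and define
$$v_t=\frac{\mathbb E[X_1-X_t\mid X_\tau,\ \tau\le t]}{1-t}.$$
In the filtration of $X$, the process $X_t-\int_0^tv_\tau\,d\tau$ is a standard Brownian motion and $(v_t)_{t<1}$ is a martingale. Moreover, $\int_0^1\mathbb E\|v_t\|^2dt=2b$.

These statements also hold in $(\mathcal F_t)$, because the added variables are independent of $X$. Since $\mathbb E\|v_t\|^2$ is nondecreasing,
$$(1-T)\,\mathbb E\|v_T\|^2+\int_0^T\mathbb E\|v_t\|^2dt\le2b.\tag{2}$$
Since $\mathbb E\|X_1\|^2=d$, we also have, for $s\le t$,
$$\mathbb E\|X_t-X_s\|^2=(t-s)^2d+(t-s)(1-t+s)d=(t-s)d.\tag{3}$$

For $t\le T$, define $h_t(z)=\mathbb E\,h(z+\sigma_tg)$ with $g\sim\mathcal N(0,I_d)$. This function is smooth, solves $\partial_th_t+\frac12\Delta h_t=0$, and has $h_0(0)=\int h\,d\mu$. Differentiating the Gaussian density gives
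$$\nabla h_t(z)=\sigma_t^{-1}\mathbb E[h(z+\sigma_tg)g],\qquad \nabla^2h_t(z)=\sigma_t^{-2}\mathbb E[h(z+\sigma_tg)(gg^\top-I)].$$
Hence $\|\nabla h_t\|\le1/\rho$, and $\nabla h_t$ is $(2/\rho^2)$-Lipschitz.

**Lemma A.2 (Accuracy of the Force).** For $t<T$,
$$\|a_t+p_t\|\le d^{O(1)}\qquad\text{and}\qquad\|a_t/\lambda-\nabla h_t(Z_t)\|_{L^2}\le d^{O(1)}q^{-1/8},$$
where the exponents are absolute constants.

*Proof.* The range of $\delta$ gives $d\ge16$ and $1/\rho\le200\sqrt d$. Since $\|a_t\|\le\lambda/\rho$, we have
$$\|a_t+p_t\|\le D:=(\lambda+\Gamma\Lambda_0)/\rho,$$
and $D\le d^{O(1)}$ by (1).

Let $t\in[t_j,t_{j+1})$. Condition on $Z_{t_j}$ and $\hat Z_{t_j}$, which are independent of the samples with index $j$. The exponential weight in $G_j$ is the density of $\mathcal N(w,I)$ with respect to $\mathcal N(0,I)$. Therefore $G_j$ has conditional mean $\nabla h_{t_j}(Z_{t_j})$. Also,
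$$\mathbb E\big[\|g-w\|^2e^{2\langle w,g\rangle-\|w\|^2}\big]=e^{\|w\|^2}(d+\|w\|^2)\le de^{2K^2}=dq^{1/4}.$$
So the mean squared error of $G_j$ is at most $dq^{1/4}/(N\rho^2)$. Projection does not increase this error, because the true gradient lies in the ball.

Next, $\nabla h_{t_j}(z)=\mathbb E\nabla h_t(z+\sqrt{t-t_j}\,g)$. The Lipschitz bound and (3) give
$$\|\nabla h_{t_j}(Z_{t_j})-\nabla h_t(Z_t)\|_{L^2}\le\frac2{\rho^2}\Big(2\sqrt{d/N}+D/N\Big).$$
Adding the two errors and using $N\ge\sqrt q/2$ proves the claim. ∎

The next lemma shows why the force and the momentum multiply in strength.

**Lemma A.3 (Energy Inequality).** If $C_0$ is large enough and $b\le\Lambda_0/2$, then
$$\mathbb E\,h_T(Z_T)-\int h\,d\mu\ \ge\ \frac1\lambda\mathbb E\!\int_0^T\!\|a_t\|^2dt+\frac1{4\Lambda_0}\mathbb E\!\int_0^T\!\|p_t\|^2dt-\frac{2b}{\Lambda_0}-\frac1{100}.\tag{4}$$
In particular,
$$\mathbb E\int_0^T\|a_t\|^2dt\le3\lambda,\qquad \mathbb E\int_0^T\|p_t\|^2dt\le12\Lambda_0.\tag{5}$$

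*Proof.* By Lemma A.1, $Z$ is a Brownian motion started at $0$ plus the adapted drift $v_t+a_t+p_t$. Itô's formula, the heat equation and the boundedness of $\nabla h_t$ give
$$\mathbb E\,h_T(Z_T)-h_0(0)=\mathbb E\int_0^T\langle\nabla h_t(Z_t),\,a_t+p_t+v_t\rangle\,dt .$$
Replace $\nabla h_t(Z_t)$ by $a_t/\lambda$. By Cauchy–Schwarz and Lemma A.2, the right side changes by at most $d^{O(1)}q^{-1/8}(d^{O(1)}+\sqrt{2b})$. Since $b\le d$, this is at most $1/100$ for large $C_0$. What remains is
$$\frac1\lambda\mathbb E\int_0^T\|a_t\|^2dt+\frac1\lambda\mathbb E\int_0^T\langle a_t,p_t+v_t\rangle\,dt .$$

To bound the second term, put $\psi(t)=\mathbb E[\|p_t\|^2+2\langle p_t,v_t\rangle]$. The derivative $\dot p_\tau=\kappa a_\tau/(1-\tau)$ is bounded and adapted, and $v$ is a martingale. Hence
$$\mathbb E\langle p_t,v_t\rangle=\int_0^t\mathbb E\langle\dot p_\tau,v_t\rangle\,d\tau=\int_0^t\mathbb E\langle\dot p_\tau,v_\tau\rangle\,d\tau .$$
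So $\psi$ is absolutely continuous, with $\psi(0)=0$ and $(1-t)\psi'(t)=2\kappa\,\mathbb E\langle a_t,p_t+v_t\rangle$. Integrating by parts and using $\kappa\lambda=\Lambda_0$, the second term equals
$$\frac1{2\Lambda_0}\Big((1-T)\psi(T)+\int_0^T\psi(t)\,dt\Big).$$
Now $\psi(t)\ge\frac12\mathbb E\|p_t\|^2-2\,\mathbb E\|v_t\|^2$. By (2), the bracket is at least $\frac12\mathbb E\int_0^T\|p_t\|^2dt-4b$, which proves (4). The left side of (4) is at most $1$ and $2b/\Lambda_0\le1$, which gives (5). ∎

**Lemma A.4 (Number of Rounds).** Under the assumptions of Lemma A.3, more than $r$ rounds are opened with probability at most $0.04$.

*Proof.* Suppose one round is opened at time $s$ and the next at time $t$. Call the first one *closed*, and define its length to be $\eta=\log\frac{1-s}{1-t}$. The lengths sum to at most $\Gamma$. Hence at most $\kappa\Gamma=r/2$ closed rounds have $\eta\ge1/\kappa$. Call the other closed rounds *short*.

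The error at time $t$ of the forecast made at time $s$ is
$$u_t-u_s-(t-s)p_s=\int_s^t\Big(1+\kappa\frac{t-\tau}{1-\tau}\Big)a_\tau\,d\tau,$$
and its norm exceeds $K\sigma_t$. In a short round, every $\tau\in[s,t]$ satisfies $\frac{t-\tau}{1-\tau}\le\eta<1/\kappa$ and $\sigma_t\ge\sqrt\theta\,\sigma_\tau$. Each short round therefore has
$$\int_s^t\frac{\|a_\tau\|}{\sigma_\tau}\,d\tau>\frac{\sqrt\theta K}2 .$$
By Cauchy–Schwarz and (5), $\mathbb E\int_0^T\|a_\tau\|\sigma_\tau^{-1}d\tau\le\sqrt{3\lambda\Gamma}$. Markov's inequality and (1) show that at least $r/2$ short rounds occur with probability at most
$$\frac{4\sqrt{3\lambda\Gamma}}{\sqrt\theta Kr}\le4\sqrt{6\cdot10^{-5}}<0.04 .$$
Otherwise fewer than $r$ rounds are closed, so at most $r$ are opened. ∎

*Proof of Theorem 4.1.* We prove the inequality with last term $2b/\Lambda_0$, which suffices because $\Lambda_0\ge c\Lambda$. It is trivial if $b>\Lambda_0/2$, so assume $b\le\Lambda_0/2$.

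By (3), (5) and (1),
$$\|Y-X_1\|_{L^2}\le2\rho\sqrt d+\sqrt{3\lambda}+\sqrt{12\Lambda_0}\le3\rho\sqrt d .$$
We have $\big\|Y/\|Y\|-x\big\|\le2\|Y-X_1\|/\chi$ and $\mathbb E\chi^{-2}=1/(d-2)$. By Cauchy–Schwarz, the expected distance from $Y/\|Y\|$ to $x$ is at most $6\rho\sqrt{d/(d-2)}\le7\rho$. This distance thus exceeds $\delta=200\rho$ with probability at most $0.035$.

Together with Lemma A.4, the algorithm aborts with probability at most $0.075$. Since $\mathbb E\,h(Y)=\mathbb E\,h_T(Z_T)$, inequality (4) gives
$$\mathbb E\,h(x')\ge\int h\,d\mu-0.085-\frac{2b}{\Lambda_0}.$$

For the last assertion, the run on $h$ uses at most $N^2\le q$ comparisons $U_{j,k}<h(z)$, in each of which $U_{j,k}$ is independent of $z$. Replacing $h$ by $\tilde h$ changes any given comparison with probability at most $\varepsilon$. If none changes, the runs agree. ∎

*Proof of Theorem 4.2.* We prove a slightly more general inequality, which is reused in Appendix C. Condition on $\omega$. Suppose $W$ is a function of the data with at most $J$ values. Suppose also that each value determines functions $h_{W,1},h_{W,-1}:\mathcal S\to[0,1]$ with $h_{W,1}+h_{W,-1}\ge1$. Let $x_i'$ be the output of Theorem 4.1 on $x_i$ and $h_{W,y_i}$.

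Given a value of $W$ of positive probability, the function $h_{W,y_i}$ is fixed and $x_i$ has a law $\nu_{i,W}$ with bounded density. Because the $x_i$ are independent, their mutual information with $W$ satisfies
$$\sum_i\mathbb E\,\mathrm{KL}(\nu_{i,W}\|\mu)=\sum_iI(x_i;W)\le I(x_1,\dots,x_n;W)\le\log J .$$
Each class has at least $\beta n$ samples, so $\frac1n\sum_i\int h_{W,y_i}\,d\mu\ge\beta$. Applying Theorem 4.1 conditionally on $W$ and averaging yields
$$\mathbb E\,\frac1n\sum_ih_{W,y_i}(x_i')\ge\beta-\frac1{10}-C_1\frac{\log J}{n\Lambda}.\tag{6}$$
Now take $J=2^B$ and $h_{W,y}(z)=\mathbf 1\{yf_\omega(W,z)\le0\}$, and average over $\omega$. ∎

## Appendix B. Proof of Theorem 5.1

**Lemma B.1 (Accuracy of One Block).** For fixed $z\in\mathcal S$ and $t>0$,
$$\mathbb P\big(|s_{j,l}(z)-\langle x_j,z\rangle|\ge t\big)\le2e^{-kt^2/\pi}.$$

*Proof.* Put $\alpha=\langle x_j,z\rangle$. Each row of $A_l$ contributes a term distributed as $\alpha|g_1|+\sqrt{1-\alpha^2}\,g_2$, where $g_1,g_2$ are independent standard normals. Thus $s_{j,l}(z)$ has mean $\alpha$ and is distributed as a $\sqrt{\pi/(2k)}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives the bound. ∎

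*Proof of part (a).* Take $k=\lceil\pi\epsilon^{-2}\log(200n^2(r+1)^2q)\rceil$. Consider an *ideal run* of the attack on each sample, in which round $l$ is answered using $f_l$. Regard the output as the single query of round $r+1$.

The function $f_l$ depends only on the data and $A_1,\dots,A_l$. So the queries of round $l$ in an ideal run are independent of $A_l,\dots,A_{r+1}$. By Lemma B.1 and a union bound over at most $n^2(r+1)^2q$ events, with probability at least $0.99$,
$$|s_{j,l'}(z)-\langle x_j,z\rangle|<\epsilon\tag{7}$$
for every ideal run, every round $l$, every query $z$ of that round, every $j$ and every $l'\ge l$. Assume this event.

Let $z$ be a query of round $l$. By construction $|e_{j,l}(z)-s_{j,l}(z)|\le2(l-1)\epsilon$, however inaccurate the earlier blocks are at $z$. Hence
$$|e_{j,l}(z)-\langle x_j,z\rangle|<(2l-1)\epsilon.\tag{8}$$
For $l'>l$, inequalities (7) and (8) give
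$$|e_{j,l}(z)-s_{j,l'}(z)|<2l\epsilon\le2(l'-1)\epsilon .$$
The strict inequality persists in a neighborhood of $z$ by continuity. There, none of the later clipping steps changes $e_{j,l}$, so $f_{r+1}=f_l$ near $z$. The two networks therefore give the same answer at $z$, including the existence and value of the gradient. By induction on rounds, each real run against $f_{r+1}$ coincides with the ideal run that uses the same randomness.

Finally, let $z=x_i'\in\mathcal B_\delta(x_i)$. Since $\|z-x_i\|\le1/4$ and $\|z-x_j\|\ge3/4$ for $j\ne i$,
$$\langle x_i,z\rangle\ge\frac{31}{32},\qquad\langle x_j,z\rangle\le\frac{23}{32}\quad(j\ne i).\tag{9}$$
By (8) with $l=r+1$, each $e_{j,r+1}(z)$ has error below $1/16$. So $\phi(e_{j,r+1}(z))=\mathbf 1\{j=i\}$, and $f_{r+1}(z)=y_i$. ∎

*Proof of part (b).* Write $s_{j,1}(z)=\langle w_j,z\rangle$. Then
$$w_j-x_j=(s_{j,1}(x_j)-1)\,x_j+w_j^\perp,$$
where $w_j^\perp$ is a centered Gaussian vector on $x_j^\perp$ with covariance $\frac\pi{2k}I$. Let $k\ge C(\delta^2d+\log n)$ for a large absolute constant $C$. By Lemma B.1 and concentration of the Gaussian norm, with probability at least $0.99$,
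$$|s_{j,1}(x_i)-\langle x_j,x_i\rangle|<\frac1{48}\quad\text{and}\quad\delta\|w_j^\perp\|<\frac1{48}\qquad\text{for all }i,j.$$
For $z\in\mathcal B_\delta(x_i)$, it follows that
$$|\langle w_j-x_j,z\rangle|\le|\langle w_j-x_j,x_i\rangle|+\delta\|w_j-x_j\|<\frac1{16}.$$
Now (9) gives $f_1(z)=y_i$. ∎

## Appendix C. Proofs of the Corollaries in Section 6

*Proof of Corollary 6.1.* Theorem 5.1(b) uses $O(nd)$ bits, because $\log n\le d$. This is the required upper bound when $r>d$. When $r\le d$, we have $\log(nqr)\le3\log q$, so Theorem 5.1(a) uses $O(nr^3\log q)$ bits, and we take the smaller network.

For the lower bound, use independent uniform points with alternating labels, so that $\beta=1/3$ is admissible. Two such points are at distance below $1$ exactly when their inner product exceeds $1/2$. By the standard spherical cap bound, this has probability at most $e^{-d/8}\le n^{-5}$. The dataset therefore fails to be separated with probability at most $\binom n2n^{-5}\le1/32$.

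A learner as in Definition 3.4 then has $\mathbb E\,\mathrm{Err}_{\mathcal A}\le0.01+1/32$. Theorem 4.2 gives $B=\Omega(n\Lambda)$. ∎

*Proof of Corollary 6.2.* The attack runs Theorem 4.1 on
$$h_{W,y}(z)=\min\{1,\max\{0,\,1-2yf_\omega(W,z)\}\}.$$
These functions satisfy $h_{W,1}+h_{W,-1}\ge1$ and $\ell(f_\omega(W,z),y)\ge\ell_0\,h_{W,y}(z)$.

Given $\omega$, choose a net of the weight ball with resolution $1/(200qG)$ and size $J\le(1+400qGR)^P$. Let $\tilde W$ be a net point nearest to the trained $W$. Then $\|h_{W,y}-h_{\tilde W,y}\|_\infty\le1/(100q)$.

Apply (6) to $\tilde W$. Passing back to $W$ changes each output point with probability at most $0.01$, and changes the value of $h$ at an unchanged output by at most $0.01$. Hence
$$\frac1{10}\ \ge\ \frac{\mathbb EL_{\mathcal A}}{\ell_0}\ \ge\ \frac13-0.12-C_1\frac{P\log(1+400qGR)}{n\Lambda},$$
which proves the claim. ∎

*Proof of Corollary 6.3.* The data are separated with probability at least $31/32$, so Theorem 5.1(a) gives the first assertion. The network has $O(nr^3\log q)$ trained bits. With $Cr$ rounds, the hypothesis gives $\Lambda=\Omega(C^3r^3\log q)$, where the implied constant does not depend on $C$. Theorem 4.2 bounds the expected error below by $0.4-O(C^{-3})$, which is at least $0.39$ for large $C$. ∎
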